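# Fundamental Limits of Joint Sensor and Passive Target Localization in Large WSNs at a Fixed Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ranges to passive targets carry information about the sensors that measure them. We determine how much of it can be used in a large wireless sensor network. Sensors and targets cover an $n$-dimensional cube of side $L$ at otherwise arbitrary positions, with about $m$ targets per sensor and only $n+1$ anchors. The ranging radius is a sufficiently large constant, and the noise level $\sigma$ is a sufficiently small constant. We prove that the minimax mean squared error of a sensor position is of order $\sigma^2\log L/(1+m)$ in the plane and $\sigma^2/(1+m)$ for $n\ge3$. Joint processing therefore gains a factor of order $1+m$ over the best sequential method. The joint maximum likelihood estimator does not achieve this rate. Even when computed exactly, it has worst-case mean squared error at least of order $\sigma^4L^2$, for every $m$. The optimal rate is attained by a multiscale estimator that converts ranging noise into unbiased measurements with random erasures.

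## 1 Introduction

A wireless sensor network (WSN) often has to locate both its own sensors and targets that do not communicate. In separate cooperative and non-cooperative localization (SCNL), the sensors are located first. In joint localization (JCNL), all ranges are processed together [1, 2]. Zhu, Shen, Liu and Varshney [1] formulate JCNL as a maximum likelihood (ML) problem and propose a distributed algorithm for finding a critical point. They suggest that target data may improve the sensor estimates. This raises two questions: how large can the improvement be, and does the ML formulation deliver it?

For large networks, accuracy has mostly been studied through the Cramér–Rao bound [3, 4]. Xiong, Wu, Shen and Win [4] use Fisher information to show that the error bound grows logarithmically as anchors become sparse. Such bounds do not provide an estimator. Matching rates are known for the linear problem in which displacement vectors are observed [5]. Abbe et al. [6] prove weak recovery at fixed noise for synchronization over compact groups on grids, assuming unbiased observations of group differences. For ranges, efficient estimators are known for one source with many anchors [7]. The network guarantees of [8, 9] are informative only when the noise decreases with the network size. Recent landscape results [10, 11] concern the search for a global minimizer, and not its statistical error.

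The difficulty at fixed noise is bias. A nonlinear local reconstruction typically has bias of order $\sigma^2$. Independent errors cancel over many routes through the network, but biases can add up over $L$ hops. More targets do not remove this effect, because each target brings new unknowns, as in the problem of Neyman and Scott [12].

Our contributions are as follows.

- We construct an estimator with mean squared error $O(\sigma^2\log L/(1+m))$ in the plane and $O(\sigma^2/(1+m))$ in higher dimensions. To our knowledge, this is the first proof that these scaling laws are attainable from ranges at fixed noise and bounded degree, even without targets.
- We prove matching lower bounds for both JCNL and SCNL.
- We prove that the root mean squared error of the global ML solution can grow linearly in $L$, however many targets there are.

**Table 1.** Worst-case mean squared sensor error in the plane, for small fixed $\sigma$ and large $L$.

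| Best SCNL estimator | Joint ML estimator | Best JCNL estimator |
|---|---|---|
| $\Theta(\sigma^2\log L)$ | $\Omega(\sigma^4L^2)$ | $\Theta\big(\sigma^2\log L/(1+m)\big)$ |

The results are information-theoretic. The estimator is centralized, we do not claim that it runs in polynomial time, and the constants are not optimized.

### Synopsis

Section 2 states the model and introduces the tools. Section 3 constructs the estimator. Section 4 contains the main theorems, and Section 5 concludes. Proofs are in the appendices.

## 2 Problem Formulation

### 2.1 Notation

We write $|\cdot|$ for the Euclidean or operator norm, and $\|X\|=(\mathbb E|X|^2)^{1/2}$. The vectors $e_1,\dots,e_n$ form the standard basis, and $e_0=0$. Unless stated otherwise, the positive constants $c,C$ depend only on the parameters $n,\Lambda,R$ below. We put
$$s=\frac{\sigma}{\sqrt{1+m}},\qquad g(L)=\begin{cases}\log L,&n=2,\\ 1,&n\ge3.\end{cases}$$

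### 2.2 Problem Statement

Fix $n\ge2$, $\Lambda\ge(20\sqrt n)^n$ and a ranging radius $R$. Let $m\ge0$ be an integer, and let $L\ge R^2$. Each node $i$, sensor or target, has a deterministic position $x_i\in\Omega=[0,L]^n$. We assume:

- **(A1)** Every closed unit ball centered in $\Omega$ contains between $1$ and $\Lambda$ sensors, and between $m$ and $\Lambda m$ targets.
- **(A2)** There are anchors at $Le_0,\dots,Le_n$. All other positions are unknown.

The edge set $\mathcal E$ consists of the sensor–sensor and sensor–target pairs at distance at most $R$. Each edge yields one range
$$d_{ij}=|x_i-x_j|+\sigma\xi_{ij},\tag{1}$$
where the $\xi_{ij}$ are independent standard Gaussian variables. An estimator is given the graph, the anchors, the ranges and the model parameters, including $\sigma\le1$. It is *sequential* if its sensor estimates do not use the sensor–target ranges. The joint ML estimator minimizes
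$$\sum_{(i,j)\in\mathcal E}\big(|\hat x_i-\hat x_j|-d_{ij}\big)^2\tag{2}$$
over positions in $\mathbb R^n$, with the anchors fixed. This is the objective of [1] with each measurement counted once.

### 2.3 Problem Reformulation

**Sketch.** Call a configuration *admissible* if it satisfies (A1) and (A2) and has the observed graph. Fix an admissible configuration $z$, the *sketch*, chosen from the graph alone. A *site* is a point $a\in\Omega$ together with a sensor $i$ such that $|z_i-a|\le1$. We write $x(a)=x_i$, and we identify sensor $i$ with the site $z_i$.

As in hop-count methods [13], the graph determines distances roughly. If two sensors are $h$ hops apart in the sensor graph, their distance in any admissible configuration lies in $[(R-2)(h-1),Rh]$. For the lower bound, cut the segment into pieces of length at most $R-2$ and use (A1). Hence, for $R\ge6$ and every admissible $x$,
$$\big||x(a)-x(b)|-|a-b|\big|\le\delta\,(|a-b|+R^2),\qquad \delta=3/R.\tag{3}$$

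**Frames.** Let $B$ be a large integer depending only on $n$. Put $\ell_k=LB^{k-K}$ for $0\le k\le K$, where $R^2\le\ell_0<BR^2$. Partition $\Omega$ into nested *$k$-cubes* of side $\ell_k$. Two $k$-cubes are *neighbors* if they are equal or touch.

A *$k$-frame* in the cube $p+[0,\ell_k]^n$ is a tuple of sites $F=(f_0,\dots,f_n)$ with $f_j$ within $\ell_k/(100n)$ of $p+\ell_k(\mathbf 1/4+e_j/2)$. By (3), for large $R$ its true positions form a uniformly nondegenerate simplex at scale $\ell_k$.

The functions $|x(f_j)-p|^2$ and the constant $\ell_k^2$ form a basis of the span of $1,p_1,\dots,p_n,|p|^2$. The *coordinates* $c(a|F)=(\beta_0,\dots,\beta_n,\mu)$ of a site $a$ are defined by
$$|x(a)-p|^2=\sum_j\beta_j|x(f_j)-p|^2+\mu\ell_k^2\qquad\text{for all }p.$$
Here $\beta$ is the vector of barycentric coordinates of $x(a)$. The coordinates are rational functions of squared distances, with the Gram determinant of $F$ as denominator.

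Let $T(G,F)$ be the change of basis from $F$ to $G$, so that $c(a|G)=T(G,F)c(a|F)$. We regard a single site as a frame of level $-1$, with $T(G,\{a\})=c(a|G)$. Changes of basis preserve $\sum_j\beta_j$, and hence the subspace $\mathcal K=\{\sum_j\beta_j=0\}$. If a $j$-frame $F$ lies within $C\ell_k$ of a $k$-frame $G$ and $j<k$, then
$$|T(G,F)|\le C,\qquad \big|T(G,F)|_{\mathcal K}\big|\le CB^{j-k},\tag{4}$$
with $C$ depending only on $n$. Indeed, the first $n+1$ columns are the vectors $c(f_i|G)$, which differ by $O(B^{j-k})$. The last column has norm $B^{2(j-k)}$.

**Quotients.** To handle denominators without bias, we estimate them separately.

**Definition 1.** A *quotient* for a scalar, vector or matrix $v$ is a random pair $(W,V)$, with $W$ real, whose *residual* $Z=V-vW$ has mean zero. It has *quality* $(\omega,\varepsilon)$ if $\|W-1\|\le\omega$ and $\|Z\|\le\varepsilon$.

**Lemma 1.** *The following operations apply to independent quotients.*

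*(a) (Product.) If $(W_i,V_i)$ is a quotient for $v_i$, then $(W_1W_2,V_1V_2)$ is a quotient for $v_1v_2$.*

*(b) (Restoration.) Two quotients for $v$ of quality $(\omega,\varepsilon)$, with $\omega\le1$, give a quotient for $v$ of quality $(\omega^2,2\varepsilon)$, namely*
$$\big(W_1+(1-W_1)W_2,\;V_1+(1-W_1)V_2\big).$$

*(c) (Rational functions.) Let $f=P/Q$, where the vector polynomial $P$ and the polynomial $Q$ have degree at most $\nu$ in each variable. Suppose $Q(v)\ge q$ for a known $q>0$. Let $\varepsilon'\le\varepsilon\le1$. Then $2\nu$ quotients of quality $(\varepsilon,\varepsilon')$ for each coordinate of $v$ give a quotient for $f(v)$ with*
$$\|W-1\|\le C'\varepsilon,\qquad \|\langle w,Z\rangle\|\le\Big(\frac{|\nabla\langle w,f\rangle(v)|}{\sqrt\nu}+C'|w|\varepsilon\Big)\varepsilon'$$
*for every fixed $w$. The constant $C'$ depends only on $\nu$, $q$, the dimensions, and bounds on $v$ and the coefficients.*

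*Proof.* See Appendix A.1.

The weight $W$ can be treated as the indicator that a measurement has survived. Given independent quotients $(W_i,V_i)$ for $v_i$ with $\|W_i-1\|\le\omega\le1/6$, define the *erasure model* as follows. Each item survives independently with probability $p_i=(1-2\omega)\mathbb EW_i\ge1-3\omega$. A surviving item reveals $v_i+2Z_i'$. The $Z_i'$ are independent copies of the residuals, independent of the erasures.

**Lemma 2.** *Consider an estimator in the erasure model that, for each erasure pattern, is affine in each surviving observation separately. Then some function of the quotients has no larger mean squared error. This function depends only on the estimator and on $\omega$.*

*Proof.* See Appendix A.1.

## 3 The Proposed Multiscale JCNL Estimator

### 3.1 Independent estimates at every scale

Gaussian data can be split into independent copies [14]. If $\gamma_1,\dots,\gamma_q$ are auxiliary independent standard Gaussians with average $\bar\gamma$, the variables $d_{ij}+\sigma\sqrt q(\gamma_l-\bar\gamma)$ are independent ranges with noise level $\sigma\sqrt q$. Since the noise level is fixed, we can afford only a bounded $q$.

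**Lemma 3.** *Let $R\ge R_0(n)$, and fix $C_1$ and $q$. Let $i,j$ be sensors with $|z_i-z_j|\le C_1$. From one of $q$ copies of the ranges within a bounded distance of $i$, one can form a quotient for $|x_i-x_j|^2$ of quality $(C's,C's)$. The constant $C'$ may depend on $C_1$ and $q$, but the distance does not depend on $q$. If $m\ge1$, only sensor–target ranges are used.*

*Proof.* See Appendix A.2.

A *request of level $k$* is a pair of sites $a,b$ in neighboring $k$-cubes. It asks for a quotient for $|x(a)-x(b)|^2/\ell_k^2$. A family of requests, with repetitions allowed, is *$N_0$-sparse* if for every $j$ and every $j$-cube $Q$,
$$\sum_{\substack{\text{requests of level }k\ge j\\ \text{with an endpoint in }Q}}2^{\min(j,\,k-j)}\le N_02^j.\tag{5}$$

**Lemma 4.** *There are $B$ and $R_0$, depending only on $n$, with the following property. For every $R\ge R_0$ and $N_0$ there are $C_*$ and $s_0>0$ such that, if $s\le s_0$, every $N_0$-sparse family can be answered by mutually independent quotients. Those of level $k$ have quality $(\varepsilon,\varepsilon_k)$, where*
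$$\varepsilon=C_*s,\qquad \varepsilon_k=\varepsilon\,(2\sqrt B)^{-k}.$$

*Proof.* See Appendices A.3 and A.4.

The construction uses restoration in the spirit of von Neumann and of Moore and Shannon [15, 16]. Its estimates are far from optimal, but their squared errors are summable over scales:
$$\ell_k\varepsilon_k^2=\ell_0\varepsilon^2\,4^{-k}.\tag{6}$$

### 3.2 The pyramid

Let $G$ be a $k$-frame, and let $F$ be a $(k-1)$-frame in a neighboring $k$-cube. Lemma 1(c), applied to a bounded number of level-$k$ requests, gives a quotient for $T(G,F)$ of quality $(C\varepsilon,C\varepsilon_k)$. We call it a *step*. The sum of the first $n+1$ rows of $T(G,F)$ is known. We reset the first row of $V$ so that the same sum for $V$ equals $W$ times the known one. The columns of the residual then lie in $\mathcal K$. Products and restoration preserve this property.

The *pyramid* has $r_k=128\cdot2^k$ frames in each $k$-cube, connected as follows.

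- Each sensor is joined to all frames in the neighbors of its $0$-cube.
- Let $Q'$ be a neighbor of the parent of a cube $Q$. The frames of $Q$ and $Q'$ are joined by a bipartite graph of degree at most $18$, in which any $3/4$ of the frames of $Q$ are adjacent to at least $7/8$ of the frames of $Q'$.
- Each edge carries two steps. Each $k$-frame $F$ carries a quotient for its matrix $D_F$ of squared distances divided by $\ell_k^2$.

This use of expanders follows Pippenger [17]. Appendix A.5 shows that the graphs exist and that the requests can be made sparse. All quotients of the pyramid are then independent, and we pass to its erasure model.

Assign each quotient to the cube of its upper frame. A $k$-cube is *sound* if at most $r_k/16$ of its quotients are erased. A sensor is *good* if, at every level, all neighbors of its cube are sound. Let $i^*=i$ if $i$ is good. Otherwise let $i^*$ be a good sensor nearest to $i$ in the sketch, or the anchor at $0$ if no sensor is good. Put $H_i=|x_{i^*}-x_i|$.

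**Lemma 5.** *If $s$ is small enough, the following hold in the erasure model.*

*(a) For every $p\ge1$, $\mathbb EH_i^p\le C_p\varepsilon^2$.*

*(b) Let $i_1,i_2,i_3$ be sensors within $C_1\ell_k$ of each other in the sketch, for a fixed $C_1$. Let $\lambda_1+\lambda_2+\lambda_3=0$ and $|\lambda_l|\le2$. Put*
$$v=\sum_l\lambda_lx_{i_l},\qquad v^*=\sum_l\lambda_lx_{i_l^*},\qquad H=1+\sum_lH_{i_l}.$$
*There is an estimator $\theta$ of the form allowed in Lemma 2 that uses only quotients within $CH\ell_k$ of $z_{i_1}$. Given the erasures, it has mean exactly $|v^*|^2$ and standard deviation at most*
$$CH^3\,\ell_k\varepsilon_k\,(1+|v|+\ell_k\varepsilon_k).\tag{7}$$

*Proof.* See Appendix A.5.

### 3.3 Averaging along straight chains

Let $P=2^I$, and let $q_0,\dots,q_P$ be sensors. The parallelogram law reads $|a-b|^2=2|a-p|^2+2|p-b|^2-|a-2p+b|^2$. Applying it at every dyadic scale, as in Jones's traveling salesman argument [18], gives
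$$|x_{q_0}-x_{q_P}|^2=P\sum_{t<P}|x_{q_{t+1}}-x_{q_t}|^2-\sum_{i=1}^{I}\frac P{2^i}\sum_{\substack{t<P\\ 2^i\mid t}}\big|x_{q_t}-2x_{q_{t+2^{i-1}}}+x_{q_{t+2^i}}\big|^2.\tag{8}$$
If the chain is nearly straight, the second differences are small, and (7) shows that their squares are estimated accurately. We choose the chains from an independent pilot estimate.

For $j=0,\dots,n$, let $\mathcal C_j$ be the set of sensors within $c_0L$ of the anchor $Le_j$ in the sketch, where $c_0=1/(8n)$. Define
$$S_j(u)=\frac1{|\mathcal C_j|}\sum_{a\in\mathcal C_j}|x_u-x_a|^2.$$

> **Algorithm 1 (Multiscale JCNL).**
> 1. Fix a sketch and build a bounded number of independent pyramids.
> 2. For each sensor $u$, fit a pilot configuration using all pyramids but one.
> 3. Join $u$ to every $a\in\mathcal C_j$ by a chain that is straight in the pilot.
> 4. Estimate $S_j(u)$ from the last pyramid, using (8), Lemma 5 and Lemma 2.
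> 5. Recover $x_u$ from the $S_j$ by solving an $n\times n$ linear system.
> 6. Place each target relative to the sensors that observe it.

Appendices A.6 and A.7 give the details of steps 2–6.

## 4 Error Analysis

**Lemma 6.** *If $R\ge R_0$ and $s$ is small enough, Algorithm 1 estimates every $S_j(u)$ with root mean squared error at most $CsL\sqrt{g(L)}$.*

*Proof.* See Appendix A.6.

**Theorem 1 (Achievability).** *There is $R_0=R_0(n)$ such that, for every $R\ge R_0$, there are $s_0,C>0$ with the following property. If $\sigma\le1$, $\sigma\le s_0\sqrt{1+m}$ and $L\ge R^2$, then for every configuration satisfying (A1) and (A2), Algorithm 1 gives*
$$\mathbb E|\hat x_i-x_i|^2\le\begin{cases}C\,\dfrac{\sigma^2g(L)}{1+m}&\text{for every sensor }i,\\[3mm] C\sigma^2\Big(1+\dfrac{g(L)}{1+m}\Big)&\text{for every target }i.\end{cases}$$

*Proof.* See Appendix A.7.

**Theorem 2 (Optimality).** *Let $R\ge R_0$, $\sigma\le1$ and $L\ge R^2$. Every estimator has worst-case mean squared error at least $c\sigma^2g(L)/(1+m)$ for sensors and, if $m\ge1$, at least $c\sigma^2(1+g(L)/(1+m))$ for targets. Every sequential estimator has worst-case mean squared sensor error at least $c\sigma^2g(L)$.*

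*Proof.* See Appendix A.8.

**Remark 1.** For $\sigma\le s_0$, the sequential bound is attained by discarding the targets and applying Theorem 1 with $m=0$. For $m\ge1$, the joint rate is attained without using the values of any sensor–sensor ranges.

**Theorem 3 (Drift of maximum likelihood).** *Let $R\ge R_0$. There are $\sigma_0,c,C>0$ such that, for all $m\ge0$, $\sigma\le\sigma_0$ and $L\ge C\sigma^{-2}$, some configuration satisfying (A1) and (A2) has the following property. Every measurable choice $\hat x$ of a global minimizer of (2) satisfies*
$$\max_{\text{sensors }i}\mathbb E|\hat x_i-x_i|^2\ge c\,\sigma^4L^2.$$

*Proof.* See Appendix A.9.

**Remark 2.** The configuration in Theorem 3 is a regular lattice. The loss is therefore caused neither by degenerate geometry nor by local minima, and no improvement of the solver for (2) can remove it.

## 5 Conclusion

We determined the minimax rate of joint localization at a fixed noise level and a fixed ranging radius. Passive targets reduce the mean squared sensor error by a factor of order $1+m$. The ML formulation, in contrast, accumulates an error proportional to the diameter of the network. It remains open whether an efficient distributed algorithm attains the optimal rate, and whether that rate persists at large noise levels.

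## References

[1] Q. Zhu, X. Shen, H. Liu, P. K. Varshney. Joint cooperative and non-cooperative localization in WSNs with distributed SP-ADMM algorithms. arXiv:2509.18213.

[2] P. Oğuz-Ekim, J. Gomes, J. Xavier, P. Oliveira. Robust simultaneous localization of nodes and targets in sensor networks using range-only measurements. arXiv:1009.2786.

[3] Y. Shen, H. Wymeersch, M. Z. Win. Fundamental limits of wideband localization, Part II: Cooperative networks. arXiv:1006.0890.

[4] Y. Xiong, N. Wu, Y. Shen, M. Z. Win. Cooperative localization in massive networks. *IEEE Trans. Inf. Theory* 68 (2022), 1237–1258.

[5] P. Barooah, J. P. Hespanha. Error scaling laws for linear optimal estimation from relative measurements. arXiv:0904.2863.

[6] E. Abbe, L. Massoulié, A. Montanari, A. Sly, N. Srivastava. Group synchronization on grids. arXiv:1706.08561.

[7] G. Zeng et al. Global and asymptotically efficient localization from range measurements. arXiv:2203.16951.

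[8] A. Javanmard, A. Montanari. Localization from incomplete noisy distance measurements. arXiv:1103.1417.

[9] E. Arias-Castro, S. Vishwanath. Stability of sequential lateration and of stress minimization in the presence of noise. arXiv:2310.10900.

[10] C. Criscitiello, A. D. McRae, Q. Rebjock, N. Boumal. Sensor network localization has a benign landscape after low-dimensional relaxation. arXiv:2507.15662.

[11] L. Yan, H. Zhao. One extra dimension suffices for the complete-graph squared-stress. arXiv:2610.06531.

[12] J. Neyman, E. L. Scott. Consistent estimates based on partially consistent observations. *Econometrica* 16 (1948).

[13] A. Karbasi, S. Oh. Robust localization from incomplete local information. arXiv:1110.3018.

[14] A. Nemirovski. Topics in non-parametric statistics. *Lecture Notes in Math.* 1738, Springer, 2000.

[15] J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, 1956.

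[16] E. F. Moore, C. E. Shannon. Reliable circuits using less reliable relays. *J. Franklin Inst.* 262 (1956).

[17] N. Pippenger. On networks of noisy gates. *Proc. FOCS*, 1985.

[18] P. W. Jones. Rectifiable sets and the traveling salesman problem. *Invent. Math.* 102 (1990).

[19] P. H. Schönemann. On metric multidimensional unfolding. *Psychometrika* 35 (1970).

[20] J. C. Gower. Adding a point to vector diagrams in multivariate analysis. *Biometrika* 55 (1968).

[21] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## A.1 Proofs of Lemmas 1 and 2

**Lemma 1.** Part (a) follows from independence. In (b), $1-W=(1-W_1)(1-W_2)$ and $Z=Z_1+(1-W_1)Z_2$.

For (c), take $\nu$ quotients $(W_{il},V_{il})$ for each $v_i$. Given a polynomial $G$, form $\hat G$ by replacing each power $v_i^t$, $0\le t\le\nu$, in every monomial by
$$\binom\nu t^{-1}\sum_{|A|=t}\ \prod_{l\in A}V_{il}\prod_{l\notin A}W_{il}.$$
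Substitute $V_{il}=v_iW_{il}+Z_{il}$ and expand. The norm of a product of independent factors is the product of their norms. Hence
$$\hat G=G(v)\prod_{i,l}W_{il}+\frac1\nu\sum_{i,l}\partial_iG(v)Z_{il}+\rho,$$
where $\mathbb E\rho=0$ and $\|\rho\|\le C'\varepsilon\varepsilon'$. Apply this to $G=P-f(v)Q$, for which $G(v)=0$ and $\nabla G(v)=Q(v)\nabla f(v)$.

Let $\hat Q'$ be formed from the other $\nu$ quotients, and put $Y=1/\max(\hat Q',q)$. Then $\|Q(v)Y-1\|\le C'\varepsilon$, and $Y$ is independent of $(\hat Q,\hat P)$. The pair $(Y\hat Q,Y\hat P)$ has the stated properties. ∎

**Lemma 2.** Let $b_i$ be the survival indicator of item $i$. The estimator can be written as a function that is affine in each block $(b_i,\,b_i(v_i+2Z_i'))$. We evaluate the same function at the blocks $\kappa(W_i,V_i)$, where $\kappa=1-2\omega$.

Replace the blocks one at a time, as in Lindeberg's method, conditioning on all the others. As a function of block $i$, denoted $(w,V)$, the error has the form $\alpha+\beta w+\langle\gamma,V-v_iw\rangle$. Its mean is $\alpha+\beta p_i$ for both versions of the block.

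With the quotient, its variance is at most $2\beta^2\omega^2+2\|\langle\gamma,Z_i\rangle\|^2$. In the erasure model, the variance equals $\beta^2p_i(1-p_i)+4p_i\|\langle\gamma,Z_i\rangle\|^2$. Since $1/2\le p_i\le1-\omega$, the second quantity is at least the first. ∎

## A.2 Proof of Lemma 3

Call the targets *reflectors* if $m\ge1$. If $m=0$, let the sensors serve as reflectors, a sensor's distance to itself being known.

We use a standard unfolding identity [19]. A *block* consists of reflectors $w_0,\dots,w_n$ and a fixed number of sensors in range of all of them. For each of these sensors, the vector
$$t_a=\big(|x_a-x_{w_l}|^2-|x_a-x_{w_0}|^2\big)_{l=1}^n$$
equals $Ax_a+b$, with $A$ invertible if the reflectors are affinely independent. Thus $|x_a-x_{w_0}|^2$ is a quadratic polynomial in $t_a$ with quadratic part $G=(AA^T)^{-1}$. Interpolation at $\binom{n+2}2$ sensors determines $G$, and then $|x_a-x_{a'}|^2=(t_a-t_{a'})^TG(t_a-t_{a'})$.

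This formula is rational in the squared ranges. Its denominator is bounded away from zero if the reflectors are within distance $1$ of the vertices of a standard simplex of size $R/(10n)$, and the interpolating sensors are within distance $1$ of its vertices and edge midpoints.

Consider a pattern made of a fixed number of blocks. The first contains $i$, the last contains $j$, and consecutive blocks share $n+1$ sensors. Trilateration through the blocks expresses $|x_i-x_j|^2$ rationally. Clear denominators, using powers of the interpolation and Gram determinants. This gives
$$Q_\gamma\,|x_i-x_j|^2=P_\gamma$$
for every tuple $\gamma$ of nodes that fills the pattern and has the required edges. Here $P_\gamma,Q_\gamma$ are polynomials in the true ranges. The identity is polynomial in the positions, so it also holds for degenerate tuples.

Let the pattern have $r$ reflector slots. There are at most $C(1+m)^r$ tuples. If the number of blocks is large enough, (A1) provides at least $c(1+m)^r$ tuples with $|Q_\gamma|\ge c$. Put
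$$\bar Q=(1+m)^{-r}\sum_\gamma Q_\gamma^2,\qquad \bar P=(1+m)^{-r}\sum_\gamma Q_\gamma P_\gamma.$$
Then $\bar P=|x_i-x_j|^2\bar Q$ and $\bar Q\ge c$.

If $Y\sim N(d,\tau^2)$, the Hermite polynomial $\tau^t\mathrm{He}_t(Y/\tau)$ has mean $d^t$. Every summand therefore has an unbiased estimator with variance at most $C'\sigma^2$. Each tuple shares a measurement with at most $C(1+m)^{r-1}$ tuples. We obtain unbiased estimators $\hat P,\hat Q$ with variance at most $C's^2$.

Split the copy of the data in two, and compute an independent version $\hat Q'$. Then $(\hat Q,\hat P)/\max(\hat Q',c)$ is the required quotient. ∎

## A.3 Proof of Lemma 4: Accuracy

In this appendix and the next, $C$ depends only on $n$, and $C_B$ depends only on $n$ and $B$.

We argue by induction on the level. Level $0$ is answered by Lemma 3. A request of level $k\ge1$ issues new requests of lower levels, and no answer is used twice. Appendix A.4 shows that all level-$0$ requests can be given independent data. All quotients combined below are therefore independent.

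**Threads.** Fix a site $a$. Let $F,G$ be frames of levels $i<j$ in cubes containing $a$, with $F=\{a\}$ if $i=-1$. We define a quotient $\mathrm{Link}(G,F)$ for $T(G,F)$.

If $j=i+1$, it is a step. Otherwise, choose new *inner* frames $F',G'$ of levels $i+1$ and $j-1$ in the cubes containing $a$, and form
$$\mathrm{Step}(G,G')\,\mathrm{Link}(G',F')\,\mathrm{Step}(F',F).$$
If $j=i+2$, take $F'=G'$ and omit the middle factor. Do this twice, with different inner frames, and apply restoration.

Suppose steps satisfy $\|W-1\|\le C_2\varepsilon$. By induction so do links, because $(4C_2\varepsilon)^2\le C_2\varepsilon$ for small $\varepsilon$.

Let $\rho(i,j)$ be the worst-case norm of the residual of a link. The residual of a triple product is
$$Z_3V_2V_1+W_3T_3Z_2V_1+W_3W_2T_3T_2Z_1.$$
Residuals have their columns in $\mathcal K$, so (4) gives
$$\rho(i,j)\le C\varepsilon_j+CB^{-1}\rho(i+1,j-1)+CB^{i+1-j}\varepsilon_{i+1}.$$
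The last term is at most $C\varepsilon_j$, and $B^{-1}\varepsilon_{j-1}=2B^{-1/2}\varepsilon_j$. For large $B$ and small $\varepsilon$, induction on $j-i$ yields
$$\rho(i,j)\le C\varepsilon_j.\tag{9}$$

A *thread* is a link from $\{a\}$ to a $(k-1)$-frame. It contains at most $2\cdot2^{\min(j,k-j)}$ frames of level $j$.

**Chains.** Let $(a,b)$ be a request of level $k$. We measure lengths in units of $\ell_{k-1}$. Put
$$J=\max(1,\lceil|a-b|\rceil)\le CB,\qquad p_t=a+\tfrac tJ(b-a)\quad(0\le t\le J).$$
Choose a new *chain* frame $F^t$ in the $(k-1)$-cube containing $p_t$. Each cube receives $O(1)$ of these frames.

For a placement $q$ of their sites, let $v(q)$ list the squared distances within each $F^t\cup F^{t+1}$. Let $M(q)$ be the matrix of squared distances between $F^0$ and $F^J$. Write $q^\circ$ for the placement at the sites themselves, and $v^\circ=v(q^\circ)$.

Conversely, any vector $v$ near $v^\circ$ determines a placement $q(v)$ up to congruence. Realize $F^0$ from its own distances. Then place each $F^{t+1}$ at the barycentric coordinates in $F^t$ computed from $v$. This recovers $q^\circ$ from $v^\circ$, and the true placement from the true $v$.

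Both $M(q(v))$ and $v(q(v))$ are rational in $v$, with the product of the squared Gram determinants as denominator. Each variable enters only a bounded number of trilaterations. Their degree in each variable is therefore bounded in terms of $n$ alone.

Let $\beta^t$ be the barycentric coordinates of $p_t$ in $F^t$ under $q^\circ$, and put $A_t(q)=\sum_j\beta_j^t\,q(f_j^t)$. Define
$$\mathrm{Exc}(q)=J\sum_{t<J}|A_{t+1}-A_t|^2-|A_J-A_0|^2.$$
This function is nonnegative and vanishes at $q^\circ$.

Each $|A_{t+1}-A_t|^2$ is a linear combination of nearby entries of $v(q)$ with bounded coefficients. The difference $(\beta^0)^TM(q)\beta^J-|A_J-A_0|^2$ is such a combination of the entries within $F^0$ and within $F^J$. Hence
$$(\beta^0)^TM(q)\beta^J=\langle\psi,v(q)\rangle-\mathrm{Exc}(q)$$
for a known vector $\psi$. It has $O(J)$ entries of size $O(J)$, so $|\psi|\le C_0B^{3/2}$ with $C_0=C_0(n)$. Set
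$$M'(v)=M(q(v))+\langle\psi,\,v-v(q(v))\rangle\,\mathbf 1\mathbf 1^T,\qquad \mathbf M(v)=\begin{pmatrix}M'(v)&\mathbf 1\\ \mathbf 1^T&0\end{pmatrix}.$$

At the true $v$ the correction term vanishes. With $c_a=c(a|F^0)$ and $c_b=c(b|F^J)$, we then have
$$|x(a)-x(b)|^2=c_a^T\,\mathbf M(v)\,c_b.$$
Moreover, $(\beta^0)^TM'(v)\beta^J=\langle\psi,v\rangle-\mathrm{Exc}(q(v))$ has gradient $\psi$ at $v^\circ$. By (3), the true $v$ and the true barycentric coordinates of $a,b$ are within $C_B\delta$ of $v^\circ,\beta^0,\beta^J$. So at the true $v$,
$$|\nabla_v\,c_a^T\mathbf M(v)c_b|\le C_0B^{3/2}+C_B\delta.\tag{10}$$

**Combination.** Obtain a quotient for $\mathbf M$ from Lemma 1(c), and quotients for $c_a,c_b$ from threads. Multiply the three, and divide the numerator by $B^2$. Do all of this twice, with new frames, and apply restoration. The resulting weight satisfies $\|W-1\|\le(C_B\varepsilon)^2\le\varepsilon$.

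The first $n+1$ entries of $\mathbf Mc_b$ are $|x(f_j^0)-x(b)|^2$, which differ by $O(B)$. Its last entry is $1$. The residual $Z_a$ of the thread lies in $\mathcal K$, so (9) gives $\|Z_a^T\mathbf Mc_b\|\le CB\varepsilon_{k-1}$. The same holds at $b$. Terms containing two or more residuals have norm at most $C_B\varepsilon_{k-1}^2$. With (10), the final residual has norm at most
$$\Big(\frac{4C_0}{\sqrt{\nu B}}+\frac CB+C_B(\delta+\varepsilon)\Big)\varepsilon_{k-1}.$$
Fix $\nu=\nu(n)$ larger than $(32C_0)^2$ and than all the degrees involved. Then take $B$ large, and finally $\delta$ and $\varepsilon$ small. The bound is then at most $\varepsilon_{k-1}/(2\sqrt B)=\varepsilon_k$.

## A.4 Proof of Lemma 4: Independence

It remains to place the inner and chain frames, which we call *auxiliary*, so that each measurement is needed a bounded number of times.

**Lemma A.1.** *Let $B\ge48$, $N\ge1$ and $\eta\le1$. Sites are to be placed in order of nonincreasing level, with at most $N2^k$ sites of level $k$ in each $k$-cube. Each must lie in a prescribed ball of radius $\eta\ell_k$ inside its cube. They can be placed so that, for every $j$-cube $Q$,*
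$$\sum_{\text{sites in }Q\text{ of level }k>j}2^{\min(j,k-j)}\le C_\eta2^j(1+N/B).$$

*Proof.* Put $\varrho_k=(\eta\ell_k/6)(N2^k)^{-1/n}$. Place each site of level $k$ at distance at least $\varrho_k$ from all earlier sites. To see that this is possible, note that earlier sites of level $k$ exclude at most a fraction $2^{-n}$ of the ball. Sites of higher levels are $\varrho_{k+1}$-separated, so they exclude at most a fraction
$$(1+4\eta\ell_k/\varrho_{k+1})^n\,(\varrho_k/\eta\ell_k)^n\le(1/6+8/B)^n\le1/9.$$

By separation, $Q$ contains at most $C_\eta\max(1,N2^kB^{-n(k-j)})$ sites of level at least $k$. Let $k_*$ be the least $k>j$ for which the maximum equals $1$. Sites of level at least $k_*$ contribute at most $C_\eta2^j$. The others contribute at most $C_\eta N2^j\sum_{i\ge1}(4B^{-n})^i$. ∎

Each auxiliary frame belongs to at most one chain and three steps. These issue at most $\Delta=\Delta(n)$ requests involving the frame. The only other requests at its sites are the level-$0$ requests that start threads, and we attribute those to their $0$-frames.

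**Templates.** Choose $S$ template frames in each cube, well inside the tolerance in the definition of a frame. Make the choice periodic with period ten cubes, and the same at all levels up to scaling. Take the rescaled coordinates within one period algebraically independent.

A *template segment* joins two template points, possibly equal, in neighboring cubes. By algebraic independence, three such segments with pairwise disjoint endpoint sets have no common point. By periodicity, there is $\eta=\eta(n,S)>0$ such that no ball of radius $2\eta\ell_k$ meets three such segments of level $k$. Consequently, there are at most four template points such that every template segment meeting a given ball ends at one of them.

In each cube, assign the auxiliary frames to the templates cyclically. Place their sites within $\eta\ell_k$ of the template points by Lemma A.1. Proceed from high levels to low, placing the inner frames first at each level. This order is consistent: inner $j$-frames come from requests of level at least $j+2$, and chain $j$-frames come from requests of level $j+1$.

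**Counting.** We show by downward induction that each $j$-cube $Q$ receives at most $N2^j$ auxiliary $j$-frames. Put $M_j=2^j(N_0+1+N/B)$.

A request of level at least $j+2$ is either original or has auxiliary endpoints of level above $j$. By (5), Lemma A.1 and the size bound for threads, $Q$ receives at most $C_\eta M_j$ inner $j$-frames.

The top frame of a thread has level $j$ only if its request has level $j+1$. The endpoints of such a request are of the kinds just counted, or lie in inner $j$-frames. Hence at most $C_\eta M_j$ of the $j$-frames in $Q$ lie on threads.

Next, $Q$ receives $O(1)$ chain frames from each request of level $j+1$ whose segment meets $Q$. These requests are of three kinds.

- Original requests number at most $CN_02^j$.
- Requests issued by steps number at most $C_\eta M_{j+1}$, by the preceding paragraph at level $j+1$.
- Requests issued by chains join two auxiliary sites of level $j+1$. If $B\ge\sqrt n/\eta$, their template segments all meet one ball of radius $2\eta\ell_{j+1}$. So they number at most $4\Delta(N2^{j+1}/S+1)$.

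The total is at most $C_\eta M_j+CN2^j/S$, with $C$ independent of $S$. Choose $S\ge3C$, then $B\ge3C_\eta$, and then $N\ge3C_\eta(N_0+1)$. The total is then at most $N2^j$. Note that $B$ does not depend on $N_0$ or $R$.

At level $0$, each cube is therefore involved in a bounded number of requests. By Lemma 3, each measurement is needed by at most $q$ of them, where $q$ is independent of $L$, $m$ and $\sigma$. Split the data into $q$ copies and give each request its own. Lemma 3 then determines $C_*$, and we choose $s_0$ so that $\varepsilon=C_*s$ is small enough. ∎

## A.5 Proof of Lemma 5

**Existence of the pyramid.** Join $r=r_k$ frames to each half of $r_{k+1}=2r$ frames by nine independent random perfect matchings. For one half, expansion fails only if no edge joins some set of at least $3r/4$ lower frames to some set of more than $r/8$ upper frames. This has probability at most $4^r4^{-9r/8}<1$.

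Place the sites of the pyramid by Lemma A.1. Each site is an endpoint of a bounded number of requests, of its own level or the next. Thus (5) holds with a constant $N_0$. Lemma 4 applies, and Lemma 2 applies with $\omega=C\varepsilon$.

**Part (a).** A $k$-cube holds at most $Cr_k$ quotients. For small $\varepsilon$,
$$\mathbb P(\text{a given }k\text{-cube is unsound})\le2^{Cr_k}(C\varepsilon)^{r_k/16}\le\varepsilon^{4\cdot2^k}.$$
So a given sensor fails to be good with probability at most $C\varepsilon^4$.

Let $1\le l\le K/2$. The $2l$-cube containing $z_i$ has $B^{nl}$ subcubes of level $l$. Pick a sensor within distance $1$ of the center of each. The cubes of level below $l$ that matter for this sensor lie inside its subcube. Failures at these levels are thus independent for the chosen sensors, and each has probability at most $1/2$. A union bound over the higher levels gives
$$\mathbb P(H_i>CB^{2l})\le2^{-B^{nl}}+CB^{nl}2^{-2^l}.$$
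Also $H_i\le CB^K$. Hence every moment of $H_i$ is bounded uniformly in $L$. Since $H_i=0$ when $i$ is good, the Cauchy–Schwarz inequality proves (a).

**Part (b).** Say that a sensor *reaches* a frame if they are joined by an ascending path whose edges have both steps intact. By induction on the level, a good sensor reaches at least a fraction $7/8-1/16=13/16$ of the frames in each neighbor of its cube.

Let $k'\ge k$ be the least level at which $i_1^*,i_2^*,i_3^*$ lie in neighbors of the cube of $i_1^*$. Then $\ell_{k'}\le CH\ell_k$. Since $3\cdot3/16+1/16<1$, all three reach a common $k'$-frame $F$ whose observation $\hat D_F$ is intact.

Condition on the erasures. Multiplying the observed steps along a path gives an unbiased estimate of $c(i_l^*|F)$. By (4), its errors at successive levels satisfy
$$\|\mathrm{err}_j\|\le CB^{-1}\|\mathrm{err}_{j-1}\|+C\varepsilon_j(1+\|\mathrm{err}_{j-1}\|),$$
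with $C$ depending only on $n$. The final error is therefore at most $C\varepsilon_{k'}$.

Let $\gamma=\sum_l\lambda_l\beta(i_l^*|F)$, where $\beta$ denotes barycentric coordinates. The entries of $\gamma$ sum to zero, so
$$|v^*|^2=-\tfrac12\ell_{k'}^2\,\gamma^TD_F\gamma,\qquad |\gamma|\le C|v^*|/\ell_{k'}\le C.$$
The two steps on each edge give independent unbiased estimates $\hat\gamma_1,\hat\gamma_2$. Put $\theta=-\frac12\ell_{k'}^2\hat\gamma_1^T\hat D_F\hat\gamma_2$. It is affine in each observation and unbiased. Its standard deviation is at most
$$C\big(|v^*|\ell_{k'}\varepsilon_{k'}+\ell_{k'}^2\varepsilon_{k'}^2\big).$$
Since $|v^*|\le|v|+2H$, this gives (7). If no sensor is good, then $v^*=0$ and we take $\theta=0$. ∎

## A.6 Proof of Lemma 6

We first record a stability bound. Let $x,y$ be configurations of a set of nodes whose squared distances differ by at most $e\ell$. Suppose the set contains nodes $f_0,\dots,f_n$ that form a uniformly nondegenerate simplex at scale $\ell$ in $x$, and have diameter $O(\ell)$ in $y$. If $\sum\lambda_i=0$ and $\sum|\lambda_i|\le C$, then
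$$\Big|\sum\lambda_ix_i\Big|\le C\Big(\Big|\sum\lambda_iy_i\Big|+e\Big).\tag{11}$$
This follows by applying, in both configurations, the identity
$$2\Big\langle\sum\lambda_ix_i,\;x_{f_j}-x_{f_0}\Big\rangle=\sum\lambda_i\big(|x_i-x_{f_0}|^2-|x_i-x_{f_j}|^2\big).$$

**Pilot distances.** For a $k$-cube $Q$, let $Q^+$ be the set of sensors within $C_1\ell_k$ of $Q$ in the sketch, where $C_1$ is a large constant. For $i,j\in Q^+$, Lemmas 5 and 2 give an estimator of $|x_i-x_j|^2$ with root mean squared error at most
$$C(\ell_k^2\varepsilon_k+\ell_k\varepsilon)\le C\ell_k^2\varepsilon_k.$$

Fix an integer $p\ge2$ with $B^{2n/p}\le2$. Let $\tilde D_{ij}^{(k)}$ be the median of these estimators over $2p-1$ independent pyramids. Its error exceeds $t$ times the bound above with probability at most $4^pt^{-2p}$. The error therefore has $L^p$ norm at most $C\ell_k^2\varepsilon_k$. Define
$$\mu_Q(y)=\ell_k^{-1}\max_{i,j\in Q^+}\big||y_i-y_j|^2-\tilde D_{ij}^{(k)}\big|.$$
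There are at most $CB^{2nk}$ pairs, so $\|\mu_Q(x)\|\le C2^k\ell_k\varepsilon_k$.

**Pilot configuration.** Fix the sensor $u$, and put $\pi_Q=(1+\mathrm{dist}(z_u,Q)/\ell_k)^{1-n}$. At each level,
$$\sum_Q\pi_Q^2\le Cg(L).$$
Let
$$\Phi(y)=\sum_k\varepsilon_k\Big(\sum_{k\text{-cubes }Q}\pi_Q^2\,\mu_Q(y)^2\Big)^{1/2}.$$
By (6), $\|\Phi(x)\|\le C\varepsilon^2\sqrt{g(L)}$. Choose an admissible $y$ with $\Phi(y)\le\inf\Phi+\varepsilon$. Searching a countable dense set makes this choice measurable. Then
$$\|\Phi(x)+\Phi(y)\|\le C\varepsilon\sqrt{g(L)}.\tag{12}$$
From now on, condition on the pilot data and work in the erasure model of one further pyramid.

**Chains.** Let $P=2^I\in[L,2L)$. For $a\in\mathcal C_j$, choose sensors $q_t=q_t(a)$ with $q_0=u$, $q_P=a$ and
$$\big|y_{q_t}-y_u-\tfrac tP(y_a-y_u)\big|\le1.$$
Apply (8) to the sensors $q_t^*$, estimate each term by Lemma 5(b), and average over $a$.

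Given the erasures, the resulting estimator has mean equal to the average of $|x_{u^*}-x_{a^*}|^2$. By Lemma 5(a), this differs from $S_j(u)$ by at most $C\varepsilon L$ in root mean square. It remains to bound the fluctuation about this mean.

Regard the first differences in (8) as having scale $2^0$. Treat a term of scale $2^i$ at the least level $k$ with $\ell_k\ge2^i$, or at level $K$ if there is none. Then $2^i$ and $\ell_k$ are comparable, and each level receives a bounded number of scales. Assign the term to the $k$-cube $Q$ containing its first sensor. By (3), all its sensors lie in $Q^+$.

The term's first or second difference is $O(1)$ in $y$. By (11), in $x$ it satisfies $|v|\le C(1+\mu_Q(x)+\mu_Q(y))$. Let $\zeta$ be the centered estimate of the term, divided by $\ell_k$. By (7), its standard deviation given the erasures is at most $CH^3b_Q$, where
$$b_Q=\varepsilon_k\big(1+\mu_Q(x)+\mu_Q(y)\big)+\ell_k\varepsilon_k^2.$$

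Two terms of level $k$ are independent given the erasures unless $\mathrm{dist}(Q,Q')\le C\ell_k(H+H')$. Since all moments of $H$ and $H'$ are bounded,
$$|\mathbb E\,\zeta\zeta'|\le C\,b_Qb_{Q'}\big(1+\mathrm{dist}(Q,Q')/\ell_k\big)^{-n-1}.\tag{13}$$

**Spreading of the chains.** Suppose $t>0$ and $q_t(a)$ lies in $Q$. By (3), $y_a$ then lies in a fixed ball of radius $C\ell_kP/t$. Since $y$ satisfies (A1) and $|\mathcal C_j|\ge cL^n$, this happens for at most a fraction $C(\ell_k/t)^n$ of the $a\in\mathcal C_j$. It also requires $t\ge c\,\mathrm{dist}(z_u,Q)-C$. The value $t=0$ contributes only to the cube containing $z_u$. Summing over the multiples $t$ of $2^i$, we find that at most $C\pi_Q|\mathcal C_j|$ terms are assigned to $Q$.

Each $\zeta$ enters the estimator with a coefficient of size at most $CL/|\mathcal C_j|$. The kernel in (13) is summable over $Q'$. Hence level $k$ contributes a fluctuation of norm at most $CL(\sum_Q\pi_Q^2b_Q^2)^{1/2}$. By (6), the sum over $k$ is at most
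$$CL\big(\varepsilon\sqrt{g(L)}+\Phi(x)+\Phi(y)\big).$$
Apply Lemma 2 conditionally on the pilot data, and then use (12). ∎

## A.7 Proof of Theorem 1

**Sensors.** We use a variant of Gower's formula [20]. Let $\bar x_j$ be the true centroid of $\mathcal C_j$. By (3), $|\bar x_j-Le_j|\le2c_0L$ for large $R$. With $o$ the anchor at the origin, put
$$\tau_j(u)=\frac{S_0(u)-S_j(u)-S_0(o)+S_j(o)}{2L}=\frac{\langle\bar x_j-\bar x_0,\,x_u\rangle}L,\qquad 1\le j\le n.$$
Thus $\tau(u)=Mx_u$ for a matrix $M$ with $|M-I|\le1/2$. The columns of $M$ are the values of $\tau/L$ at the anchors $Le_1,\dots,Le_n$. Lemma 6 gives estimates with
$$\|\hat\tau(u)-\tau(u)\|+L\|\hat M-M\|\le Cs\sqrt{g(L)}.$$

Let $\hat x_u$ be the projection of $\hat M^{-1}\hat\tau(u)$ onto $\Omega$, or $0$ if $\hat M$ is singular. Then
$$|\hat x_u-x_u|\le4|\hat\tau(u)-\tau(u)|+4\sqrt nL\,|\hat M-M|.$$
If $|\hat M-M|\le1/4$, this holds because $|\hat M^{-1}|\le4$. Otherwise the right side exceeds the diameter of $\Omega$. This proves the bound for sensors.

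**Targets.** Let $O$ be the set of sensors that observe a target $w$. It has bounded size. All squared distances in $O\cup\{w\}$ can be estimated with root mean squared error $C\sigma$, using $d_{iw}^2$ and the $\tilde D_{ij}^{(0)}$. Choose an admissible $y$ that minimizes the largest misfit to these estimates to within $\sigma$. The squared distances of $x$ and $y$ on $O\cup\{w\}$ then differ by at most some $e$ with $\|e\|\le C\sigma$.

By (A1), $O$ contains a uniformly nondegenerate simplex in each of $x$ and $y$. Write $y_w=\sum_j\beta_jy_{f_j}$ in barycentric coordinates of such a simplex of $y$. Then $|\beta|\le C$, and (11) gives $|x_w-\sum_j\beta_jx_{f_j}|\le Ce$. The estimate $\hat x_w=\sum_j\beta_j\hat x_{f_j}$ has error at most $C(e+\sum_{i\in O}|\hat x_i-x_i|)$, which proves the bound for targets.

Finally, averaging over the auxiliary Gaussian variables gives a nonrandomized estimator with the same bounds. ∎

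## A.8 Proof of Theorem 2

We use Le Cam's two-point bound [21, Chapter 2]. If two parameter values are at distance $t$ and their data laws have Kullback–Leibler divergence at most $1$, then every estimator has mean squared error at least $ct^2$ at one of them.

Choose $h\in[1/(4\sqrt n),1/(2\sqrt n)]$ so that $R$ is not a distance in $(h/2)\mathbb Z^n$. Place sensors at the anchor positions and on $h\mathbb Z^n\cap\Omega$. Place $m$ targets at each point of $(h\mathbb Z^n+h\mathbf 1/2)\cap\Omega$.

Let $o$ be the center of $\Omega$. Let $\varphi(p)$ be the truncation to $[0,1]$ of
$$\frac{\log\big(L/(4|p-o|)\big)}{\log(L/8)}\quad(n=2),\qquad 3-|p-o|\quad(n\ge3).$$
Then $\varphi=1$ within distance $2$ of $o$, and $\varphi=0$ within $L/4$ of the boundary. Its Lipschitz constant is at most $C/g(L)$, and
$$\sum_{(i,j)\in\mathcal E}\big(\varphi(x_i)-\varphi(x_j)\big)^2\le C(1+m)/g(L).$$

Move every node by the map $p\mapsto p+t\varphi(p)e_1$, with $t=c_1s\sqrt{g(L)}$. For small $c_1$, this map is a bi-Lipschitz bijection of $\Omega$ with constant close to $1$. It preserves (A1), (A2) and the graph. The divergence between the two data laws is at most $Ct^2(1+m)/(\sigma^2g(L))\le1$. Sensors and targets near $o$ move by $t$, which gives the lower bound $cs^2g(L)$ for both.

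For sequential estimators, only sensor–sensor edges contribute to the divergence, so we may take $t=c_1\sigma\sqrt{g(L)}$. Finally, a target has bounded degree. Moving a single target by $c_1\sigma$ gives the lower bound $c\sigma^2$. ∎

## A.9 Proof of Theorem 3

Let $h=L/\lceil2\sqrt nL\rceil$. Place sensors on $h\mathbb Z^n\cap\Omega$, and $m$ targets at the center of each lattice cell. Let $N\asymp(1+m)L^n$ be the number of non-anchor nodes. Then $|\mathcal E|\le CN$. Call a node *interior* if its distance from the boundary exceeds $R$.

Write $w_i=\hat x_i-x_i$. For an edge $e=(i,j)$, let $x_i-x_j=l_e\nu_e$ with $|\nu_e|=1$, and put
$$u_e=w_i-w_j,\qquad \eta_e=|l_e\nu_e+u_e|-l_e.$$
Since $l_e\ge c$,
$$|\eta_e-\langle\nu_e,u_e\rangle|\le C\min(|u_e|,|u_e|^2)\le C|u_e|^{3/2}.\tag{14}$$
Define the normalized sums
$$E=\frac{\sum|u_e|^2}{\sigma^2N},\qquad A=\frac{\sum\eta_e^2}{\sigma^2N},\qquad X=\frac{\sum\xi_e\eta_e}{\sigma N},\qquad\Gamma=2X-A.$$
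The amount by which $\hat x$ improves on $x$ in (2) is $\sigma^2N\Gamma$. We show that $\Gamma$ is large, and that this is impossible if the errors near the boundary are small.

Below we impose finitely many bounds on the noise. Each follows from Markov's or Chebyshev's inequality. With large enough constants, they hold together on an event $\mathcal G$ of probability at least $1/2$. We write $o(1)$ for terms that tend to $0$, uniformly in $m$ and $L\ge\sigma^{-2}$, as $\sigma$ and the constant $c_1$ of Step 3 tend to $0$.

**Step 1: the improvement is large.** For an interior node $i$, let $G_i:\mathbb R^n\to\mathbb R^{\mathcal E}$ map a displacement of $i$ to the linearized changes of the edge lengths. Cubic symmetry gives $G_i^TG_i=(\deg i/n)I$. So $P_i=(n/\deg i)G_iG_i^T$ is an orthogonal projection of rank $n$.

As a competitor, displace each interior node by $\sigma(n/\deg i)G_i^T\xi$. The linearized improvement is $\sigma^2\xi^T(2P-P^2)\xi$, where $P=\sum_iP_i$ satisfies $|P|\le2$. For $i\ne j$, the trace of $P_iP_j$ equals $n^2/(\deg i\deg j)$ if $i,j$ are adjacent, and $0$ otherwise. All degrees are at least $100n$ for large $R$. Hence
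$$\operatorname{tr}(2P-P^2)\ge0.99\,nN(1-C/L).$$
The variance of $\xi^T(2P-P^2)\xi$ is $O(N)$. By (14), the linearization error has expected absolute value $O(\sigma^3N)$. Since $\hat x$ is a global minimizer, on $\mathcal G$ we have
$$\Gamma\ge0.99\,n-o(1).\tag{15}$$

**Step 2: a scaling identity.** Let $\mathcal E_0$ be the set of edges at anchors, so $|\mathcal E_0|\le C(1+m)$. Multiply all non-anchor positions in $\hat x$ by $1+t$. Each length is multiplied by $1+t$, up to an error of at most $|t|L$ on $\mathcal E_0$. Optimality for both signs of $t$ gives
$$\Big|\sum_e(l_e+\eta_e)(\eta_e-\sigma\xi_e)\Big|\le L\sum_{e\in\mathcal E_0}\big(|u_e|+\sigma|\xi_e|\big).$$
Since $2l_e\eta_e+\eta_e^2=2l_e\langle\nu_e,u_e\rangle+|u_e|^2$, twice the sum on the left equals
$$\sigma^2N(E-\Gamma)+2\sum_el_e\langle\nu_e,u_e\rangle-2\sigma\sum_el_e\xi_e.$$
Moreover,
$$\sum_el_e\langle\nu_e,u_e\rangle=\sum_i\Big\langle w_i,\sum_{j\sim i}(x_i-x_j)\Big\rangle,$$
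and the inner sum vanishes at interior nodes. Put
$$D=\sum_{i\text{ not interior}}\deg(i)\,|w_i|+L\sum_{e\in\mathcal E_0}|u_e|.$$
This is a combination of the $|w_i|$ with deterministic nonnegative coefficients of total size at most $CN/L$. On $\mathcal G$ we have $|\sum l_e\xi_e|\le C\sqrt N$ and $\sum_{\mathcal E_0}|\xi_e|\le C(1+m)$. Therefore
$$|E-\Gamma|\le\frac{CD}{\sigma^2N}+o(1).\tag{16}$$

**Step 3: a contradiction if $D$ is small.** Suppose that $\mathcal G$ holds and $D\le c_1\sigma^2N$. Since $\Gamma\le|\xi|^2/N\le C$, (16) gives $A\le E\le\Gamma+o(1)\le C$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^{\mathcal E}$ onto the edge differences of scalar functions that vanish at the anchors. It has rank $N$. The squared norm of $(\Pi\otimes I_n)(\xi_e\nu_e)_e$ has mean $\operatorname{tr}\Pi=N$ and variance at most $2N$. So on $\mathcal G$,
$$\sum\xi_e\langle\nu_e,u_e\rangle\le(1+o(1))\,\sigma N\sqrt E.$$

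Next, let $\zeta$ be the projection of $\xi$ onto the space of linearized length changes, which has dimension at most $nN$. Then $\sum\xi_e\langle\nu_e,u_e\rangle=\sum\zeta_e\langle\nu_e,u_e\rangle$. On $\mathcal G$ we have $|\zeta|^2\le(n+o(1))N$ and $\sum(\xi_e^4+\zeta_e^4)\le CN$.

By (14) and Hölder's inequality, replacing $\langle\nu_e,u_e\rangle$ by $\eta_e$ changes either sum by at most $CN^{1/4}(\sigma^2N)^{3/4}=o(1)\,\sigma N$. It follows that
$$X\le\sqrt E+o(1),\qquad X\le\sqrt{nA}+o(1).$$

We have $X\ge0$ because $\Gamma\ge0$. Since $E+A\le\Gamma+A+o(1)=2X+o(1)$, these two bounds give $X^2(1+1/n)\le2X+o(1)$. Thus $X\le2n/(n+1)+o(1)$, and
$$\Gamma\le2X-\frac{X^2}n+o(1)\le\frac{4n^2}{(n+1)^2}+o(1)\le\frac89\,n+o(1).$$
This contradicts (15) when $c_1$ and $\sigma_0$ are small.

**Step 4: conclusion.** We have shown that $D>c_1\sigma^2N$ on $\mathcal G$. Hence some node satisfies $\mathbb E|w_i|\ge c\sigma^2L$.

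Suppose this node is a target. Compare $\hat x$ with the configuration in which this target alone is moved to its true position. Optimality gives
$$|w_i|\le C\Big(1+\sum_{j\sim i}\big(|w_j|+\sigma|\xi_{ij}|\big)\Big).$$
The target has a bounded number of neighbors, all of them sensors. For $L\ge C\sigma^{-2}$, one of them satisfies $\mathbb E|w_j|\ge c\sigma^2L$. In either case, Jensen's inequality completes the proof. ∎
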